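# Regret bounds for Thompson Sampling and UCB with directed and changing feedback graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic bandits whose feedback graph is directed, hidden, and chosen anew in each round by an adaptive adversary. For a single undirected graph, Lykouris, Tardos and Wali bounded the regret of Thompson Sampling and UCB in terms of $H$, the largest sum of inverse gaps over an independent set. We remove both restrictions on the graph. With $k$ arms, independence number $\alpha$ and horizon $T$, unmodified Thompson Sampling has regret $O(H\ln(2\alpha)\ln(2k)\ln T)+o(\ln T)$. At every horizon its regret is $\tilde O(H^{2/3}B^{1/3})$, where $B$ is the sum of all inverse gaps, and the exponent $1/3$ is optimal. A randomized form of UCB has regret $O(H\ln(2\alpha)\ln(kT))$, which no algorithm can improve on directed graphs. The proofs replace layering by a *potential technique*.

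## 1 Introduction

In a stochastic bandit problem, a learner repeatedly selects one of $k$ arms with unknown reward distributions and competes with the arm of highest mean. Selecting an arm often tells the learner something about other arms too. Mannor and Shamir [MS11] model this by a feedback graph, in which an edge from $b$ to $a$ means that selecting $b$ reveals the reward of $a$.

UCB and Thompson Sampling can use this feedback without knowing the graph, by updating every arm they happen to observe. The resulting algorithms are called UCB-N [CKLB12] and TS-N [TDD17]. Lykouris, Tardos and Wali [LTW20] proved that both have regret $O(H\ln T\ln(kT))$. Here $H$ is the maximum of $\sum_{a\in I}1/\Delta_a$ over independent sets $I$, and $\Delta_a$ is the gap of arm $a$. Mehta [Meh23] improved this to $O(H\ln(2\alpha)\ln(kT))$, where $\alpha$ is the independence number.

Both results need one fixed undirected graph. Their proofs sort the selected arms into layers, each of which is an independent set. With directed edges a layer is only acyclic, and may contain all $k$ arms even when $\alpha=1$. With changing graphs, a layer need not be independent in any of them. This leads to the question we study:

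> *Do the guarantees of Thompson Sampling and UCB survive when the feedback graph is directed and changes over time?*

### 1.1 Our contribution

We show that they largely survive, and we identify what is lost. Let $B=\sum_a 1/\Delta_a$, the quantity that governs regret without side observations. The notation $\tilde O$ hides powers of $\ln(kT)$.

**Our results.** As a warm-up, Section 3 extends Mehta's bound for both unmodified algorithms to undirected graphs drawn independently in each round (Theorem 4). The main results allow directed graphs chosen by an adaptive adversary.

- Unmodified TS-N has regret $O(H\ln(2\alpha)\ln(2k)\ln T)+o(\ln T)$ (Theorem 12). For large $T$, it therefore satisfies the bound of [LTW20] without either hypothesis on the graph.
- At every horizon, unmodified TS-N has regret $\tilde O(H^{2/3}B^{1/3})$ and $\tilde O(\alpha^{1/3}k^{1/6}\sqrt T)$ (Theorem 10). The exponent $1/3$ on $B$ cannot be lowered, even for undirected graphs with $\alpha=2$ (Proposition 13).
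- The adversary can deny all side observations to a deterministic algorithm such as UCB-N. A randomized version has regret $O(H\ln(2\alpha)\ln(kT))$ and $O(\sqrt{\alpha T\ln(kT)})$ (Theorem 6). The first bound is optimal as $T\to\infty$, already for one fixed directed graph (Proposition 7).

The improvement is in the range of graphs covered. On a single undirected graph, our gap-dependent bounds do not go below Mehta's.

**Our techniques.** We give each arm a weight that shrinks in expectation when the arm is observed. If arms are selected in proportion to their weights, the Motzkin–Straus inequality shows that a round observes, on average, at least a $1/(2\alpha)$ fraction of the total weight. This holds for every graph, so it does not matter who chose the graph. The logarithm of the total weight then pays for the selections.

The difficulty with TS-N is that its selection probabilities need not shrink: an underestimated arm becomes more attractive as it is observed. We use likelihood ratios as weights instead. Up to logarithms, they agree with the selection probabilities within a factor $x$ for all but a $1/x$ fraction of the arms. A distortion of $x$ costs only $\sqrt x$ in the graph inequality. Balancing $\alpha\sqrt x$ against $k/x$ gives the exponent $1/3$.

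### 1.2 Related Work

Gap-dependent bounds in terms of clique covers were given for UCB-N by Caron et al. [CKLB12] and for TS-N by Hu et al. [HMP19]. The closest works to ours are [LTW20] and [Meh23]. We reuse the grouping of arms by gap from the former and take the first part of Lemma 1 from the latter. Low samples of the optimal arm are handled by the method of Agrawal and Goyal [AG17]. Liu et al. [LZS18] analyze TS-N on changing graphs, but their bounds are Bayesian and do not apply to individual instances. We know of no earlier frequentist bound for TS-N in terms of $\alpha$ on directed or adversarial graphs.

For optimistic algorithms on directed graphs, Dann et al. [DMM+20] obtain bounds in terms of the largest acyclic subgraph. Wen, Han and Zhou [WHZ24] ask whether this parameter is fundamental for algorithms without forced exploration. Theorems 6 and 12 show that it is not for randomized ones.

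For hidden, changing, directed graphs, the best gap-dependent bound we know is that of Cohen, Hazan and Koren [CHK16]. Their elimination algorithm, analyzed with Turán's theorem, has regret of order $\ln T\sum 1/\Delta_a$, summed over the $O(\alpha\ln k)$ smallest gaps. For $T\ge k$, Theorem 6 is at least as good up to a constant, since by Lemma 1 it needs only the $\alpha$ smallest gaps. It also ensures that many small gaps inside one clique are not charged separately.

Other algorithms use knowledge of the graph. Rouyer et al. [RHCS22] obtain a $\ln^2T$ bound over sets that contain no *bidirectional* edge, and such sets can be much larger than independent sets. Ito et al. [ITH22] obtain $O(\alpha\ln^3T/\Delta_{\min})$. On a known fixed graph, linear programming can give bounds smaller than $H\ln T$ [BES14, MMZ22]. Random graphs are studied in [LCWL20].

Our potential is the usual one for exponential weights, used with feedback graphs in [MS11, ACG+17]. The weights in Section 4 have the form used in minimum empirical divergence and Maillard sampling [HT11, BJ22], with an optimistic threshold in place of the best empirical mean.

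## 2 Model

**Bandits with changing feedback graphs.** There is a set $\mathcal V$ of $k\ge2$ arms and a horizon $T\ge2$. Reward vectors are drawn independently from a fixed distribution on $[0,1]^{\mathcal V}$, whose coordinates may be correlated. Arm $a$ has mean $\mu_a$ and gap $\Delta_a=\mu^\star-\mu_a$, where $\mu^\star$ is the mean of a best arm $a^\star$. Let $\mathcal G$ be a family of directed graphs on $\mathcal V$, each containing all self-loops. Round $t$ proceeds as follows.

1. An adversary, who knows the instance and the past, chooses $G^t\in\mathcal G$.
2. The learner, who sees neither $G^t$ nor $\mathcal G$, selects an arm $a^t$.
3. A reward vector $r^t$ is drawn, and the learner observes $r^t(a)$ for every $a$ with $a^t\to a$ in $G^t$.

We write $\mathbb E_t$ for expectation given the past and $G^t$. Under this conditioning, arm $a$ is selected with probability $p_a^t$ and observed with probability $q_a^t=\sum_{b\to a}p_b^t$. It has been observed $N_a^t$ times before round $t$, with empirical mean $\tilde\mu_a^t$. The successive observations of any one arm are i.i.d., and we regard them as the start of an infinite sequence.

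Throughout, $L=\ln(2kT)$, the letters $C,c$ denote positive absolute constants, $\mathrm{kl}$ is the Bernoulli divergence, and $z(U)=\sum_{a\in U}z_a$.

**Regret.** The regret is $R_T=\sum_t\mathbb E[\Delta_{a^t}]$. Call a set *independent* if, in some graph of $\mathcal G$, no edge joins two distinct members in either direction. Let $\alpha(U)$ be the size of a largest independent subset of $U$, and let $\alpha=\alpha(\mathcal V)$. With sums over suboptimal arms only, define
$$H=\max_{I\text{ independent}}\sum_{a\in I}\frac1{\Delta_a},\qquad B=\sum_a\frac1{\Delta_a}.$$
The setting of [LTW20] is the case where $\mathcal G$ consists of one undirected graph.

For $\phi\ge1$, *phase* $\phi$ is the set $\mathcal V_\phi=\{a:2^{-\phi}<\Delta_a\le2^{1-\phi}\}$. Let $M(U)$ be the expected number of rounds with $a^t\in U$. Then
$$R_T\le\sum_\phi2^{1-\phi}M(\mathcal V_\phi).\tag{1}$$
Since $M(\mathcal V_\phi)\le T$, a bound $M(\mathcal V_\phi)\le A4^\phi$ for all $\phi$ implies $R_T\le C\sqrt{AT}$. Our gap-dependent bounds are stated in terms of $\Gamma=\sum_\phi2^\phi\alpha(\mathcal V_\phi)$.

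**Lemma 1.** *We have $\Gamma\le2H(\log_2\alpha+3)$. Also $\Gamma\le6\Sigma$, where $\Sigma$ is the sum of $1/\Delta_a$ over the $\alpha$ smallest positive gaps (or over all of them, if there are fewer).*

*Proof.* Each term of $\Gamma$ is at most $2H$, so nonempty phases have $2^\phi\le2H$. Phases with $2^\phi\le2H/\alpha$ contribute at most $4H$ together, and at most $\log_2\alpha+1$ others are nonempty.

For the second claim, let $\phi_0$ be the phase of the largest gap counted in $\Sigma$. Phases above $\phi_0$ contribute at most $2\Sigma$. The others contribute at most $\min\{\alpha2^{\phi_0+1},2B\}\le4\Sigma$. ∎

**Algorithms.** UCB-N selects an arm maximizing $\tilde\mu_a^t+\sqrt{\ln(2kT^2)/(2N_a^t)}$, where unobserved arms have infinite index.

TS-N converts each observed reward $r$ into a Bernoulli trial with success probability $r$. If arm $a$ has $S_a^t$ successes, it draws $\theta_a^t\sim\mathrm{Beta}(S_a^t+1,N_a^t-S_a^t+1)$, independently across arms, and selects the arm with the largest sample.

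Let $f_a^t$ be the density of $\theta_a^t$, and let $w_a^t(y)=\int_y^1f_a^t$. Write $w_{a,m}(y)$ for this tail after exactly $m$ observations. Finally, $F^t(y)=\prod_b(1-w_b^t(y))$ is the conditional probability that no sample exceeds $y$.

## 3 Warm-up: random graphs and the potential technique

This section introduces the inequality that replaces layering. The theorem of Motzkin and Straus [MoS65], applied to the complement graph, says the following. For an undirected graph with self-loops and independence number $\alpha'$, and for any $u\ge0$, the sum of $u_au_b$ over ordered adjacent pairs is at least $(\sum_au_a)^2/\alpha'$. Forgetting directions at most doubles such a sum. Hence every graph in $\mathcal G$ and every nonempty $U$ satisfy
$$\sum_{a,b\in U:\ b\to a}u_au_b\ \ge\ \frac{u(U)^2}{2\alpha(U)}.\tag{2}$$

**Lemma 2 (Potential technique).** *Fix a round $t$, a nonempty set $U$, and weights $z_a\ge0$ determined by the past.*

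*(a) If $0\le u_a\le p_a^t$ and $\lambda u_a\le z_a\le\kappa\lambda u_a$ on $U$ for some $\lambda>0$ and $\kappa\ge1$, then*
$$\sum_{a\in U}q_a^tz_a\ge\frac{u(U)\,z(U)}{2\alpha(U)\sqrt\kappa}.$$

*(b) If $z_a'\ge0$ and $\mathbb E_t z_a'\le(1-\gamma q_a^t)z_a$ on $U$, then for every $\varepsilon>0$,*
$$\mathbb E_t\ln\Big(1+\frac{z'(U)}\varepsilon\Big)\le\ln\Big(1+\frac{z(U)}\varepsilon\Big)-\frac{\gamma\sum_{a\in U}q_a^tz_a}{\varepsilon+z(U)}.$$

*Proof.* The sum in (a) is at least $\sum_{a,b\in U:\,b\to a}u_bz_a$. By (2), this is at least $\lambda u(U)^2/(2\alpha(U))$, and also at least $z(U)^2/(2\kappa\lambda\alpha(U))$. Take the geometric mean. Part (b) follows from Jensen's inequality and $\ln(1-s)\le-s$. ∎

We also need two facts about TS-N that hold for any graphs. They are proved in Appendix A. For $\mu_a<y<1$, let
$$n_a(y)=\frac{16L\,y(1-\mu_a)}{(y-\mu_a)^2},\qquad \Lambda_a^t(y)=\Big(\frac y{\mu_a}\Big)^{S_a^t}\Big(\frac{1-y}{1-\mu_a}\Big)^{N_a^t-S_a^t}.$$
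The first factor of the likelihood ratio $\Lambda_a^t$ is $1$ when $S_a^t=0$.

**Lemma 3.** *(a) We have $w_a^t(y)\le\Lambda_a^t(y)$ and $\mathbb E\,w_{a,m}(y)\le e^{-2Lm/n_a(y)}\le e^{-m(y-\mu_a)^2/8}$. The expected number of pairs $(t,a)$ with $\theta_a^t>\mu_a$ and $N_a^t>n_a(\theta_a^t)$ is at most $1$.*

*(b) For $0<\eta<\mu^\star$, we have $\mathbb E\sum_tF^t(\mu^\star-\eta)\le C\ln(2T)/\eta^2$.*

The quadratic inequality alone already extends the theorem of [LTW20, Meh23].

**Theorem 4.** *Suppose the graphs $G^t$ are undirected and drawn independently from a fixed distribution on $\mathcal G$. Then UCB-N and TS-N have $R_T\le CL\Gamma=O(H\ln(2\alpha)\ln(kT))$.*

*Proof.* Fix a nonempty phase $U=\mathcal V_\phi$, and put $\Delta=2^{-\phi}$ and $n=64L/\Delta^2$.

Selections from $U$ of an arm with more than $n$ observations number at most $CL/\Delta^2$ in expectation. For UCB-N, such a selection requires a confidence interval to fail, which has probability at most $1/T$ by Hoeffding's inequality. For TS-N, apply Lemma 3(b) if the selected sample is at most $\mu^\star-\Delta/2$, and Lemma 3(a) otherwise.

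Let $b_1,\dots,b_m$ be the remaining selections from $U$, in order. Let $P(b,a)$ be the probability that $b$ and $a$ are adjacent, and put $Q_a^t=\sum_{s<t}P(a^s,a)$. The process $\exp(Q_a^t/2-N_a^t)$ is a supermartingale, because $1-p(1-1/e)\le e^{-p/2}$. By Ville's inequality, with probability at least $1-1/T$ we have $Q_a^t\le2N_a^t+2L$ for all $a$ and $t$.

On this event, $\sum_{j<i}P(b_j,b_i)\le2n+2L$ for every $i$. Averaging the Motzkin–Straus inequality over the graph and using the symmetry of $P$ gives
$$\frac{m^2}{\alpha(U)}\le\sum_{i,j}P(b_j,b_i)\le m(4n+4L+1).$$
Hence $M(U)\le CL\alpha(U)/\Delta^2$, and (1) finishes the proof. ∎

## 4 Upper Confidence Bound

From now on the graphs are arbitrary. A deterministic learner gains nothing from them: the adversary predicts $a^t$, isolates it, and joins all other arms into a clique. Then $\alpha=2$, yet the learner receives only bandit feedback. Some randomization is therefore necessary.

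If $y$ is the largest upper confidence bound, the arm attaining it is the one that minimizes $N_a^t(y-\tilde\mu_a^t)^2$. We replace this minimum by a soft minimum and never let $y$ increase.

**Algorithm 1 (Soft UCB-N).** Set $y^0=4$. An unobserved arm has $\tilde\mu_a^t=0$ and infinite index. In round $t$:

1. Set $y^t=\min\big\{y^{t-1},\ \max_a\big(\tilde\mu_a^t+4\sqrt{L/N_a^t}\big)\big\}$.
2. Select arm $a$ with probability proportional to $z_a^t(y^t)$, where $z_a^t(y)=\exp\big(-\tfrac12N_a^t(y-\tilde\mu_a^t)^2\big)$.
3. Update every observed arm.

**Lemma 5.** *If all arms of a nonempty set $U$ have gap at least $\Delta>0$, then Algorithm 1 has $M(U)\le850L\alpha(U)/\Delta^2+1$.*

*Proof.* Let $\tau\le T$ be the last round up to which $|\tilde\mu_a^t-\mu_a|\le\sqrt{L/N_a^t}$ has held for all observed arms. The event $t\le\tau$ is determined before round $t$. By Hoeffding's inequality, $\mathbb P(\tau<T)\le1/(2kT)$.

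For $t\le\tau$, we claim that
$$|\tilde\mu_a^t-\mu_a|\le\tfrac13(y-\mu_a)\qquad\text{for all }a\text{ and all }y\ge y^t.\tag{3}$$
This is clear if $y^t=4$. Otherwise $y^t$ is the largest index of some round $s\le t$, so $y^t-\mu_a\ge3\sqrt{L/N_a^s}\ge3\sqrt{L/N_a^t}$.

In particular, $y^t\ge\mu^\star$ and $y^t\ge\tilde\mu_a^t$ for all $a$. The arm with the largest current index therefore has $z_a^t(y^t)\ge e^{-8L}$.

Put $\varepsilon=e^{-9L}$ and $g=g(y)=y-\mu^\star+\Delta$, so that $g\le y-\mu_a$ on $U$. Define
$$\Psi_t(y)=g^{-2}\ln\Big(1+\frac1\varepsilon\sum_{a\in U}z_a^t(y)\Big)\in[0,\,10L/g^2].$$

*Observations decrease the potential.* Fix $t\le\tau$ and $y=y^t$. For $a\in U$, write $d=y-\tilde\mu_a^t$ and $g_a=y-\mu_a$, and suppose reward $r$ is observed for $a$. Apply $s^2\ge2ds-d^2$ to $s=y-\tilde\mu_a^{t+1}$. This shows that $N_a(y-\tilde\mu_a)^2$ increases by at least
$$2d(y-r)-d^2=g_a^2-(g_a-d)^2+2d(\mu_a-r).$$
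By (3) and Hoeffding's lemma, the expected factor multiplying $z_a$ is at most
$$\exp\big(-\tfrac49g_a^2+\tfrac18d^2\big)\le e^{-2g_a^2/9}\le1-g^2/17,$$
where the last step uses $g\le g_a\le4$. Apply Lemma 2 with $u_a=p_a^t$, $\kappa=1$ and $\gamma=g^2/17$:
$$\mathbb E_t\big[\Psi_t(y^t)-\Psi_{t+1}(y^t)\big]\ge\frac{p^t(U)}{34\alpha(U)}\cdot\frac{z(U)}{\varepsilon+z(U)}\ge\frac{p^t(U)-e^{-L}}{34\alpha(U)}.\tag{4}$$
The second inequality holds because $p^t(U)/z(U)=1/z(\mathcal V)\le e^{8L}$.

*Lowering the level costs little.* For $t\le\tau$ and $y\ge y^t$, (3) gives $y-\tilde\mu_a^t\ge2g/3$ on $U$. Hence $-\partial_yz_a\le3z_a\ln(1/z_a)/g$. By concavity,
$$\sum_{a\in U}z_a\ln\frac1{z_a}\le z(U)\ln\frac k{z(U)}\le10L\,(\varepsilon+z(U)).$$
Including the derivative of $g^{-2}$, we obtain $-\Psi_t'(y)\le50L/g^3$. The levels decrease from $y^1=4$ and stay at least $\mu^\star$, so
$$\sum_{t\le\tau}\big[\Psi_t(y^t)-\Psi_{t+1}(y^t)\big]\le\Psi_1(4)+\int_\Delta^{g(4)}\frac{50L}{g^3}\,dg\le\frac{25L}{\Delta^2}.$$
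Take expectations and compare with (4). The terms $e^{-L}$ and the rounds after $\tau$ add at most $1$. ∎

**Theorem 6.** *Against any adversary, Algorithm 1 satisfies*
$$R_T\le CL\Gamma=O\big(H\ln(2\alpha)\ln(kT)\big)\qquad\text{and}\qquad R_T\le C\sqrt{\alpha TL}.$$

*Proof.* Apply Lemma 5 to each nonempty phase and use (1). ∎

On directed graphs, the factor $\ln\alpha$ is unavoidable even when the graph is fixed and known.

**Proposition 7.** *For each $d\ge1$ there are a directed graph with $\alpha=2^d+1$ and a Bernoulli instance with the following property. Any algorithm whose regret on this graph is $o(T^s)$, for all $s>0$ and all Bernoulli instances, has*
$$\liminf_{T\to\infty}\frac{R_T}{\ln T}\ge\frac{H\log_2\alpha}8.$$

*Proof.* Take a complete binary tree of depth $d$ in which each node reveals itself and its ancestors. Add an isolated optimal arm of mean $1/2$. Nodes at depth $j$ have gap $\delta_j=2^{j-d-2}$, and rewards are independent. Independent sets of the tree are antichains, so Kraft's inequality gives $H=2^{d+2}$.

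We use the change of measure of Lai and Robbins [LR85], applied to observations as in [BES14]. It shows that each suboptimal arm $a$ is observed at least $(1-o(1))\ln T/\mathrm{kl}(\mu_a,\mu^\star)$ times in expectation. At depth $j$, this divergence is at most $4\delta_j^2$.

Let $X_i$ be the expected number of selections at depth $i$. Such a selection reveals one node at each depth $j\le i$ and none deeper. Hence $\sum_{i\ge j}X_i\ge(1-o(1))2^j\ln T/(4\delta_j^2)$. Since $\delta_i\ge\sum_{j\le i}\delta_j/2$,
$$R_T\ge\sum_{j=0}^d\frac{\delta_j}2\sum_{i\ge j}X_i\ge(1-o(1))\frac{(d+1)H}8\ln T.\qquad∎$$

## 5 Thompson Sampling

TS-N is already randomized, and we analyze it without modification. Throughout the section, fix a nonempty phase $U=\mathcal V_\phi$, and put $\Delta=2^{-\phi}$ and $y_0=\mu^\star-\Delta/2$. For $a\in U$ and $y\ge y_0$, we have $n_a(y)\le64L/\Delta^2$.

**Outline of the analysis.** For any level $y$, arm $a$ is selected whenever its sample is the only one above $y$. Thus
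$$p_a^t\ge F^t(y)\,w_a^t(y).\tag{5}$$
We use Lemma 2 to bound the total of the right-hand side at a fixed level. The finite-horizon bound then follows by integrating over levels. The coefficient of $\ln T$ comes from a single level just above $\mu^\star$.

**The bound at every horizon.** Let $x=2(|U|/\alpha(U))^{2/3}\in[2,2k]$. Let $\hat\mu_{a,m}$ be the fraction of successes in the first $m$ trials of arm $a$. Call $a$ *regular* in round $t$ if $m\,\mathrm{kl}(\hat\mu_{a,m},\mu_a)\le\ln x$ for all $1\le m\le N_a^t$. By [Gar13, Theorem 1],
$$\mathbb P\big(\exists\,m\le T:\ m\,\mathrm{kl}(\hat\mu_{a,m},\mu_a)\ge\ln x\big)\le\frac{2e\lceil\ln x\ln T\rceil}x\le\frac{CL^2}x.\tag{6}$$

Call $a$ *live at level $y$* if it is regular and $N_a^t\le n_a(y)$. An arm that stops being live never becomes live again. The next lemma, proved in Appendix B, compares the tail of a live arm with its likelihood ratio and its density.

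**Lemma 8.** *If $a$ is live at a level $y\in(\mu_a,1-e^{-2L}]$, then*
$$\frac1{CLx}\le\frac{w_a^t(y)}{(1-y)\Lambda_a^t(y)}\le\frac{CL}{1-\mu_a},\qquad f_a^t(y)\le CL\Big(\frac1{y-\mu_a}+\frac1{1-y}\Big)w_a^t(y).$$

**Lemma 9.** *Fix $y\in(y_0,1-e^{-2L}]$ and put $g=y-\mu^\star+\Delta$. Let $W^t(y)$ be the sum of $w_a^t(y)$ over the arms of $U$ that are live at level $y$. Then*
$$\mathbb E\sum_tF^t(y)W^t(y)\le CL^3\alpha(U)\sqrt x/g^2.$$

*Proof.* Let $\sigma=1-\mu^\star+\Delta$, so that $g\le\sigma\le1$. On $U$ we have $\sigma\le1-\mu_a\le2\sigma$ and $y-\mu_a\ge g$. Hence $n=32L\sigma/g^2$ is at least $1$ and at least every $n_a(y)$. For live arms, set
$$z_a^t=\Lambda_a^t(y)e^{-N_a^t/n},\qquad u_a^t=F^t(y)w_a^t(y),$$
and set both to zero for the other arms.

An observation multiplies $\Lambda_a^t(y)$ by a factor of mean at most one. Therefore $\mathbb E_tz_a^{t+1}\le(1-q_a^t/(2n))z_a^t$. By (5) and Lemma 8, Lemma 2(a) applies with $\kappa=CL^2x/\sigma$. Summing Lemma 2(b) over rounds with $\varepsilon=1/T$ gives
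$$\mathbb E\sum_tF^t(y)W^t(y)\frac{z^t(U)}{1/T+z^t(U)}\le4n\,\alpha(U)\sqrt\kappa\,\ln(1+kT)\le\frac{CL^3\alpha(U)\sqrt{x\sigma}}{g^2}.$$
By Lemma 3(a), $W^t(y)\le e\,z^t(U)$. Removing the fraction on the left therefore adds at most $e/T$ per round. ∎

**Theorem 10.** *Against any adversary, TS-N satisfies*
$$R_T\le CL^5\,\Gamma^{2/3}B^{1/3}\le CL^6H^{2/3}B^{1/3}\qquad\text{and}\qquad R_T\le CL^{5/2}\alpha^{1/3}k^{1/6}\sqrt T.$$

*Proof.* Given $\theta_a^t=y$, arm $a$ is selected with probability $\prod_{b\ne a}(1-w_b^t(y))$, which is nondecreasing in $y$. So at least half of $p_a^t$ comes from samples with $w_a^t(y)\le1/2$. It suffices to count selections of arms $a\in U$ with such a sample $y$. Each of these falls into one of five cases.

1. *$y\le y_0$.* By Lemma 3(b), the expected number is at most $CL/\Delta^2$.
2. *$y>y_0$ and $N_a^t>n_a(y)$.* By Lemma 3(a), the expected number is at most $1$.
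3. *$y>1-e^{-2L}$.* All densities $f_a^t$ are at most $T$, so the expected number is at most $kT^2e^{-2L}\le1$.
4. *The arm is not regular and $N_a^t\le64L/\Delta^2$.* Each selection increases $N_a^t$. By (6), the expected number is at most $CL^3|U|/(x\Delta^2)$.
5. *$y\in(y_0,1-e^{-2L}]$ and the arm is live at level $y$.* Since $w_a^t(y)\le1/2$, such selections have density at most $2f_a^t(y)F^t(y)$.

In the last case, write $g=y-\mu^\star+\Delta\ge\Delta/2$. By Lemmas 8 and 9, the expected number is at most
$$\int_{y_0}^{1-e^{-2L}}CL\Big(\frac1g+\frac1{1-y}\Big)\frac{L^3\alpha(U)\sqrt x}{g^2}\,dy\le\frac{CL^5\alpha(U)\sqrt x}{\Delta^2}.$$

By the choice of $x$, the five cases give $M(U)\le CL^5\alpha(U)^{2/3}|U|^{1/3}/\Delta^2$. Hölder's inequality gives
$$\sum_\phi2^\phi\alpha(\mathcal V_\phi)^{2/3}|\mathcal V_\phi|^{1/3}\le\Gamma^{2/3}(2B)^{1/3}.$$
All three bounds now follow from (1) and Lemma 1. ∎

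**The coefficient of $\ln T$.** Once the empirical means are accurate, a power of $w_a^t(y)$ slightly below one does shrink in expectation. This removes the polynomial dependence on $k$ from the leading term.

**Lemma 11.** *There is a constant $K$, depending only on $k$ and the means, such that for all $y\in[\mu^\star,1)$,*
$$\mathbb E\sum_tF^t(y)\sum_{a\in U}w_a^t(y)\le\frac{64\,\alpha(U)\ln(2k)}{\Delta^2}(\ln T+K).$$

*Proof.* Let $\beta=1-1/(2\ln(2k))\ge1/2$ and $\gamma=(1-\beta)\Delta^2/8$. We use the weights $z_a^t=w_a^t(y)^\beta$.

Consider an arm $a\in U$ with $m$ observations. Let $\bar\mu=(S_a^t+1)/(m+2)$ be the mean of its Beta distribution, and let $\nu\ge\mu^\star$ be the mean conditional on exceeding $y$. By Bayes' rule, a success multiplies $w_a^t(y)$ by $\nu/\bar\mu$, and a failure multiplies it by $(1-\nu)/(1-\bar\mu)$. Both factors are at most $m+2$.

Call the pair $(a,m)$ *typical* if $\mu_a/\bar\mu$ and $(1-\mu_a)/(1-\bar\mu)$ are both at most $1+\gamma$. For a typical pair, an observation multiplies $z_a^t$ by a factor of mean at most $(1+\gamma)A(\beta)$, where
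$$A(s)=\mu_a^{1-s}\nu^s+(1-\mu_a)^{1-s}(1-\nu)^s.$$
The function $A$ is convex, tends to at most $1$ as $s\to1$, and has $A(1/2)\le1-\Delta^2/8$ (inequality (7) in Appendix A). Hence $A(\beta)\le1-2\gamma$, and the mean factor is at most $1-\gamma$.

Define $z_a'=(1-\gamma)z_a^t$ if $a$ is observed while its pair is atypical, and $z_a'=z_a^{t+1}$ otherwise. Then $z'$ satisfies the hypothesis of Lemma 2(b). Passing from $z'$ to $z^{t+1}$ increases $\ln(1+Tz(U))$ by at most $\ln(2m+4)$ for each atypical pair observed. Each pair is charged at most once, and the probability that $(a,m)$ is atypical decays exponentially in $m$. The expected total charge is therefore at most a constant $K'$ that depends only on $k$ and the means.

Write $W=\sum_{a\in U}w_a^t(y)$. By (5) and Lemma 2(a) with $\kappa=1$,
$$\sum_{a\in U}q_a^tw_a^t(y)\ge\frac{F^t(y)W^2}{2\alpha(U)}.$$
Also $z_a^t\ge w_a^t(y)W^{\beta-1}$ and $z^t(U)\le k^{1-\beta}W^\beta\le2W^\beta$. Consequently,
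$$\sum_{a\in U}q_a^tz_a^t\ge\frac{z^t(U)F^t(y)W}{4\alpha(U)}.$$
Summing Lemma 2(b) with $\varepsilon=1/T$ yields
$$\mathbb E\sum_tF^t(y)W\frac{z^t(U)}{1/T+z^t(U)}\le\frac{4\alpha(U)}\gamma\big(\ln(1+kT)+K'\big).$$
Since $W\le z^t(U)$, removing the fraction adds at most $1$ in total. ∎

**Theorem 12.** *For every fixed instance, uniformly over adversaries, TS-N satisfies*
$$R_T\le C\,\Gamma\ln(2k)\ln T+o(\ln T)=O\big(H\ln(2\alpha)\ln(2k)\ln T\big)+o(\ln T).$$

*Proof.* Let $T$ be large, and put $\eta=(\ln T)^{-2}$, $\delta=(\ln T)^{-6}$ and $y_\pm=\mu^\star\pm\eta$. We count selections of arms $a\in U$.

By Lemma 3, those with sample at most $y_0$, or with $N_a^t>64L/\Delta^2$, number at most $C\ln T/\Delta^2$ in expectation. Each pair $(a,m)$ accounts for at most one selection. So by Lemma 3(a) and Markov's inequality, those with $w_a^t(y_0)>\delta$ number at most
$$k\sum_{m\ge0}\min\{1,e^{-m\Delta^2/32}/\delta\}=O(\ln\ln T).$$
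It remains to treat arms with $N_a^t\le64L/\Delta^2$ and $w_a^t(y_0)\le\delta$ whose sample exceeds $y_0$.

Such an arm is selected with a sample in $(y_0,y_-]$ with probability at most
$$\delta\prod_{b\ne a}(1-w_b^t(y_-))\le2\delta F^t(y_-).$$
By Lemma 3(b), these probabilities have expected total $O(\delta\ln T/\eta^2)=o(1)$.

For samples above $y_-$, suppose first that $\mu^\star<1$. A Beta density after $m$ observations satisfies $f(\theta)\ge f(y)\big(\frac{1-\theta}{1-y}\big)^m$ for $\theta\ge y$. Integrating gives $f(y)/w(y)\le(m+1)/(1-y)$. Since $\eta L\to0$, it follows that $w_a^t(y_-)\le2w_a^t(y_+)$ for large $T$. The probability of a sample above $y_-$ is therefore
$$w_a^t(y_-)\le2F^t(y_+)w_a^t(y_+)+\delta\,(1-F^t(y_+)).$$
Lemma 11 bounds the total of the first term. For the second, $\mathbb E\sum_t(1-F^t(y_+))$ is the expected number of rounds in which the selected sample exceeds $y_+$. By Lemma 3(a), this is at most $k(16L/\eta^2+1)+1$. So the second term contributes $o(1)$.

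Now suppose $\mu^\star=1$. An arm with $j$ failures in $m$ trials has $w_{a,m}(1-\eta)\le2^{m+1}\eta^{j+1}$, by the binomial identity in Appendix A. For large $T$, this is at most $1/T$ whenever $j\ge m\Delta/2$ and $m\ge\ln T/\sqrt{\ln\ln T}$. By Hoeffding's inequality, only $o(\ln T)$ pairs $(a,m)$ violate these conditions in expectation. Samples above $y_-$ thus account for $o(\ln T)$ selections.

In both cases, $M(U)\le C\alpha(U)\ln(2k)\ln T/\Delta^2+o(\ln T)$. Apply (1) to the finitely many nonempty phases. ∎

**The exponent $1/3$ is optimal.** The adversary can set aside arms that start badly and release them one at a time. Each released arm recovers and attracts a new stretch of selections. Appendix C turns this into a proof.

**Proposition 13.** *For infinitely many $k$, there are an instance with independent Bernoulli rewards, a horizon $T\le k$, and an adversary using undirected graphs with $\alpha=2$, such that TS-N has*
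$$R_T\ge\frac{c\,k^{1/3}}{\ln k}\qquad\text{and}\qquad R_T\ge\frac{c\,H^{2/3}B^{1/3}}{\ln^2k}.$$
*In particular, no bound of the form $\tilde O(H^{1-s}B^s)$ with $s<1/3$ holds for TS-N.*

## 6 Conclusion

The guarantees of [LTW20, Meh23] do not require a fixed undirected graph. Randomized UCB keeps Mehta's bound against any adversary. Thompson Sampling keeps it asymptotically up to a factor $\ln(2k)$, and at finite horizons its worst-case loss is $(B/H)^{1/3}$ up to logarithms. Two questions remain.

- Proposition 7 shows that the factor $\ln(2\alpha)$ in Theorem 12 is needed. We do not know whether $\ln(2k)$ is, and we have not optimized the powers of $L$ in Theorem 10.
- Our negative results for TS-N and for deterministic algorithms use an adaptive adversary. Whether unmodified TS-N or UCB-N has regret $\tilde O(H)$ at every horizon on a fixed directed graph is open.

## A Supplementary material from Section 3

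**Proof of Lemma 3(a).** Consider an arm of mean $\mu$ with $s$ successes in $m$ trials, and drop the indices. Write
$$\hat\mu=s/m,\qquad g=y-\mu,\qquad v=y(1-\mu),\qquad \ell(\theta)=\theta^s(1-\theta)^{m-s},$$
so that $\Lambda=\ell(y)/\ell(\mu)$. The Beta–binomial identity gives
$$w(y)=\mathbb P(\mathrm{Bin}(m+1,y)\le s)\le\pi,\qquad\text{where }\pi=\mathbb P(\mathrm{Bin}(m,y)\le s).$$

If $\hat\mu\le y$, Chernoff's bound gives $\pi\le\ell(y)/\ell(\hat\mu)\le\Lambda$. If $\hat\mu>y$ or $m=0$, then $\Lambda\ge1$. Hence $w(y)\le\pi\le\min\{1,\Lambda\}\le\sqrt\Lambda$. Each trial multiplies $\sqrt\Lambda$ by a factor of mean
$$\sqrt{y\mu}+\sqrt{(1-y)(1-\mu)}=1-\frac{(\sqrt y-\sqrt\mu)^2+(\sqrt{1-\mu}-\sqrt{1-y})^2}2\le1-\frac{g^2}{8v}.\tag{7}$$
This proves the bound on $\mathbb E\,w_{a,m}(y)$.

The function $n_a$ is continuous and decreasing, and tends to infinity as $y\downarrow\mu_a$. So the set $\{y:n_a(y)<m\}$ is either empty or an interval $(y_m,1)$ with $n_a(y_m)=m$. In the latter case,
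$$\mathbb P(N_a^t=m,\ \theta_a^t>y_m)\le\mathbb E\,w_{a,m}(y_m)\le e^{-2L}.$$
Summing over $t$, $a$ and $m$ gives at most $kT^2e^{-2L}\le1$. ∎

**Proof of Lemma 3(b).** Let $y=\mu^\star-\eta$. Lemma 2.9 of [AG17] bounds $\mathbb E[1/w_{a^\star,m}(y)-1]$ by $3/\eta$ when $m<8/\eta$, and otherwise by
$$C\Big(e^{-\eta^2m/2}+\frac{e^{-m\,\mathrm{kl}(y,\mu^\star)}}{(m+1)\eta^2}+\frac1{e^{\eta^2m/4}-1}\Big).$$
Both bounds are at most $C/((m+1)\eta^2)$.

The optimal arm is selected whenever it alone exceeds $y$. Hence $F^t(y)\le(1/w_{a^\star}^t(y)-1)\,p_{a^\star}^t$. It is selected at most once for each value of its observation count, so
$$\mathbb E\sum_tF^t(y)\le\sum_{m<T}\mathbb E\big[1/w_{a^\star,m}(y)-1\big]\le C\ln(2T)/\eta^2.\qquad∎$$

## B Supplementary material from Section 5: proof of Lemma 8

We keep the notation of Appendix A, and note that $v\ge g$. The case $m=0$ is immediate. Otherwise, liveness gives $m\le16Lv/g^2$ and $m\,\mathrm{kl}(\hat\mu,\mu)\le\ln x\le L$. We use
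$$\mathrm{kl}(p,q)=\int_p^q\frac{\theta-p}{\theta(1-\theta)}\,d\theta\ge\frac{(p-q)^2}{2\max(p,q)\,(1-\min(p,q))}.\tag{8}$$

Suppose $\xi=m\mu-s$ is positive. Then (8) gives $\xi^2\le2Lm\mu(1-\hat\mu)\le2L(mv+\xi)$, so $\xi\le2L+\sqrt{2Lmv}\le8Lv/g$. Whatever the sign of $\xi$, it follows that
$$my-s=mg+\xi\le24Lv/g.\tag{9}$$

**The density.** Let $h=g(1-y)/(2L(1-\mu))$, which is at most $\min\{g,(1-y)/2\}$. For $\theta\in[y,y+h]$, (9) gives
$$-(\ln f)'(\theta)=\frac{m\theta-s}{\theta(1-\theta)}\le\frac{40Lv/g}{y(1-y)/2}=\frac{40}h.$$
Integrating $f$ over this interval gives $w(y)\ge c\,h f(y)$. Since $1/h=2L\big(1/g+1/(1-y)\big)$, this is the claimed bound on $f$.

**The upper bound on the tail.** Comparing the two binomial sums term by term gives
$$(1-y)\pi\le w(y)\le(1-y)\frac{m+1}{m-s+1}\,\pi.\tag{10}$$
If $m-s\ge m(1-\mu)/2$, the fraction is at most $2/(1-\mu)$. Otherwise $\hat\mu-\mu>(1-\mu)/2$, so (8) gives $m\le8L/(1-\mu)$, and the fraction is at most $9L/(1-\mu)$. Together with $\pi\le\Lambda$, this proves the upper bound.

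**The lower bound on the tail.** By (10), it suffices to show that $\pi\ge\Lambda/(CLx)$. Let $\Phi$ be the standard normal distribution function. The theorem of [SZ12] implies
$$\pi\ge\Phi\big(\operatorname{sgn}(\hat\mu-y)\sqrt{2D}\big),\qquad D=m\,\mathrm{kl}(\hat\mu,y),$$
where the cases $s=0$ and $s=m$ can be checked directly. Moreover, $\Lambda=e^{-D}\ell(\hat\mu)/\ell(\mu)\le xe^{-D}$.

If $\hat\mu\ge y$, then $\pi\ge1/2\ge\Lambda/(2x)$. Otherwise, the Gaussian tail bound gives $\pi\ge c\,e^{-D}/\sqrt{1+D}$, and it remains to show that $D\le CL^2$. The function $(m\theta-s)/\theta$ is nondecreasing, so (9) gives
$$D=m\,\mathrm{kl}(\hat\mu,\mu)+\int_\mu^y\frac{m\theta-s}{\theta(1-\theta)}\,d\theta\le L+24L\,\frac{1-\mu}g\ln\frac{1-\mu}{1-y}.$$
Finally, since $1-y\ge e^{-2L}$,
$$\frac{1-\mu}g\ln\frac{1-\mu}{1-y}=\ln\frac{1-\mu}{1-y}+\frac{1-y}g\ln\Big(1+\frac g{1-y}\Big)\le2L+1.\qquad∎$$

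## C Supplementary material from Section 5: proof of Proposition 13

Let $n$ be a large integer, and put
$$h=\lfloor2^{n/2}/n^2\rfloor,\qquad k=2h\cdot2^n+1,\qquad T=n^4+2hn^2.$$
For large $n$, we have $T\le3hn^2\le k$. One arm has mean $1/2+1/n$, and all others have mean $1/2$.

**The adversary.** The graph is complete in the first $n$ rounds. The number of suboptimal arms that fail in all of these rounds is binomial with mean $2h$, so it is at least $h$ with probability $1-o(1)$. In that case the adversary *holds* $h$ of these arms, and otherwise it holds none.

From then on, the graph consists of two disjoint cliques: the held arms and the rest. The rounds after round $n^4$ form $h$ blocks of length $2n^2$. At the start of each block, one held arm is released into the other clique.

**Held arms are not selected.** Consider an auxiliary process in which, after round $n$, exactly the arms not currently held are observed, whichever arm is selected. It agrees with the true process until a held arm is selected.

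In the auxiliary process, a held arm samples above $1/2$ with probability $2^{-n-1}$. An arm with a success in the first $n$ rounds is observed in every round. By symmetry, in any given round each suboptimal arm independently has such a success and samples above $1/2$ with probability at least $1/2-2^{-n}\ge1/4$. So the probability that a held arm is ever selected is at most
$$T\big(h2^{-n-1}+(3/4)^{k-1}\big)=o(1).$$

**Released arms cause regret.** Consider a round in the second half of a block, in the auxiliary process, and let $y=1/2+2/n$. The arm released in this block has its $n$ initial failures and $j\in[n^2,2n^2]$ fresh trials. Its sample exceeds $y$ with probability
$$\mathbb P\big(\mathrm{Bin}(j+n+1,y)-\mathrm{Bin}(j,1/2)\le0\big),$$
where the two binomials are independent. Their difference has mean at most $5n$ and variance at least $n^2/4$. By the Berry–Esseen theorem, the probability is at least $\Phi(-10)-o(1)$.

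The optimal arm has at least $n^4$ observations. By Lemma 3(a), its sample exceeds $y$ with probability at most $e^{-n^2/8}$. So a suboptimal arm is selected in this round with probability at least $c$.

There are $hn^2\ge T/3$ such rounds. The expected numbers of suboptimal selections in the two processes differ by $o(T)$. Each such selection costs $1/n$, so $R_T\ge c\,hn\ge c\,k^{1/3}/\ln k$. Finally, $H\le2n$, $B=(k-1)n$ and $n\le\log_2k$, which gives the second inequality. ∎
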